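# Heads win, tails lose: accelerated IHT for structured sparsity with black-box inexact projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which inexact projections suffice for iterative hard thresholding (IHT) when the structure is an arbitrary family of allowed supports. The standard theory needs two: a *head* approximation, which captures a fixed share of the optimal energy, and a *tail* approximation, which nearly minimizes the discarded energy. We show that the head alone is enough. Under restricted strong convexity and smoothness with condition number $\kappa$, an accelerated IHT variant reaches relative error $\zeta$, up to a noise term, with $O(\sqrt\kappa\log(1/\zeta))$ gradients. Its iterates lie in a fractional relaxation of the model whose level does not depend on $\zeta$. With isotropic Gaussian measurements and a constant-ratio head oracle that returns allowed supports, the number of measurements is optimal up to a constant for every model. This includes arbitrarily overlapping groups with the greedy projection. Conversely, there are models on which, under noise, no algorithm with polynomially many black-box tail calls improves on the order of measurements needed for plain sparsity.

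## 1. Introduction

Prior knowledge about the support of a signal reduces the data needed to find it. Robust recovery of a $K$-sparse vector in $\mathbb R^n$ takes order $K\log(n/K)$ measurements, but $O(K)$ suffice if only $e^{O(K)}$ supports are allowed [2]. IHT realizes this saving provided one can project onto the allowed supports. That projection is often NP-hard.

Here, we consider problems of the form

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)\qquad\text{subject to}\qquad \operatorname{supp}(x)\subseteq S\ \text{ for some } S\in\mathcal F, \tag{1}$$

where the family $\mathcal F$ is available only through an approximate projection.

Khanna and Kyrillidis [1] analyze accelerated IHT with exact projections. They also run it successfully on overlapping groups of genes, using a greedy projection that their analysis does not cover. They conjecture that the theory extends to approximate projections. They also ask when momentum provably improves the dependence on the condition number.

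The greedy projection is a head approximation, and existing theory offers two ways to use one. The first adds a tail approximation [3], which for general overlapping groups runs into the hardness of set cover. The second enlarges the model by a factor $\log(1/\zeta)$ [4]. The number of measurements then grows with the accuracy, and this can cancel the logarithmic saving that motivated the model.

We show that neither is necessary:

- **A head oracle suffices, at the accelerated rate** (Theorem 1). For an oracle of ratio $c$, we need restricted strong convexity and smoothness only on supports that are *fractionally* covered by $O(\kappa/c)$ of its possible outputs. The oracle causes no error floor, and each $O(\sqrt\kappa)$ gradients halve the error, up to noise.
- **The resulting sample size is optimal for every model** (Theorem 2). Let $K$ be the largest allowed support size, and let the oracle return members of $\mathcal F$. Then $O((K+\ln|\mathcal F|)/c)$ isotropic Gaussian measurements suffice, while every uniformly robust linear scheme needs $\Omega(K+\ln|\mathcal F|)$.
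- **A tail oracle does not suffice** (Theorem 3). In the noisy black-box setting, this holds for all algorithms, even with approximation factor $1+(K/n)^{0.99}$.

The support of our estimate need not belong to $\mathcal F$, and the positive results concern families of supports rather than general dictionaries. Section 4.4 shows that neither restriction can be dropped in general.

## 2. Problem statement

### 2.1. Low-dimensional structures

Let $n\ge2$, and let $\mathcal F$ be a family of subsets of $[n]$ with a nonempty member. A *model signal* is a vector supported inside a member of $\mathcal F$. We write $\|\cdot\|$ for the Euclidean norm, $x_S$ for $x$ zeroed outside $S$, and $x^2$ for the entrywise square. For weights $w\in\mathbb R^n_+$, let $w(S)=\sum_{i\in S}w_i$.

Oracles return sets from a family $\mathcal H\supseteq\mathcal F$, and are called *proper* if $\mathcal H=\mathcal F$.

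**Definition 1** (following [3]). A *head oracle* of ratio $c\in(0,1]$ maps each $w\in\mathbb R_+^n$ to a set $T=\mathrm{Head}(w)\in\mathcal H$ with
$$w(T)\ge c\,w(S)\qquad\text{for all }S\in\mathcal F.$$
A *tail oracle* of factor $1+\gamma$ returns $T\in\mathcal H$ with $w(T^c)\le(1+\gamma)\,w(S^c)$ for all $S\in\mathcal F$.

With $w=x^2$, both notions relax the Euclidean projection of $x$. We measure the complexity of a family by
$$\mathsf d(\mathcal H)=\max_{T\in\mathcal H}|T|+\ln|\mathcal H|.$$

*$\mathcal F$ represents overlapping groups:* Take $M$ arbitrary groups of size at most $B$, and let $\mathcal F$ consist of the unions of $k$ of them. Then $\mathsf d(\mathcal F)\le k(B+\ln(eM/k))$. Greedy coverage is a polynomial-time proper head oracle with $c=1-1/e$ [5].

The following quantity takes the place of the number of atoms.

**Definition 2.** The *fractional size* of $U\subseteq[n]$ is
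$$\sigma(U)=\min\Big\{\sum_{T\in\mathcal H}\lambda_T:\ \lambda\ge0,\ \ \sum_{T\in\mathcal H}\lambda_T\mathbf 1_T\ge\mathbf 1_U\Big\},$$
with $\min\emptyset=\infty$. We put $\mathcal H_R=\{U:\sigma(U)\le R\}$.

The function $\sigma$ is monotone and subadditive, and $\sigma(T)\le1$ for $T\in\mathcal H$. Taking the inner product of a fractional cover with $w$ gives
$$w(U)\le R\max_{T\in\mathcal H}w(T)\qquad\text{for all }U\in\mathcal H_R,\ w\in\mathbb R^n_+. \tag{2}$$

### 2.2. Loss function $f$

**Definition 3.** Let $0<\alpha\le\beta$ and $\kappa=\beta/\alpha$. A differentiable $f$ is *$(\alpha,\beta)$-regular at level $R$* if
$$\tfrac\alpha2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac\beta2\|y-x\|^2$$
whenever $\operatorname{supp}(x)\cup\operatorname{supp}(y)\in\mathcal H_R$.

This is restricted strong convexity and smoothness on fractionally covered supports. It holds at every level for $\ell_2$-regularized logistic regression. For least squares, Lemma 4 derives it from the ordinary model-based restricted isometry property (RIP).

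### 2.3. Optimization criterion

We seek $\widehat x$ of small fractional size that competes with every model signal $x^\star$, both in distance and in objective value. We do not assume $\nabla f(x^\star)=0$. The noise level is
$$\eta=\max_{T\in\mathcal H}\|(\nabla f(x^\star))_T\|.$$

## 3. Accelerated IHT variant

As in [1], an iteration expands the active support, takes a gradient step on it, and adds momentum. There are two differences. The momentum follows Nesterov's schedule [6],
$$a_0=1,\qquad a_{i+1}=\tfrac12\Big(1+\sqrt{1+4a_i^2}\Big),\qquad \tau_i=\frac{a_i-1}{a_{i+1}}.$$
Also, thresholding happens once per epoch, and it is decided by a vote among many oracle answers.

> **Algorithm 1: Accelerated IHT with a head oracle**
>
> **Input:** $\alpha,\beta,c$ and epoch counts $E,E'$.
>
> **Initialize:** $x\leftarrow0$, $\mathcal T\leftarrow\emptyset$, $\mu=\frac1{2\beta}$, $t=\lceil32\sqrt\kappa\rceil$, $\ell=\lceil4t/c\rceil$.
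>
> **For** each of $E+E'$ epochs:
>
> 1. Set $x_0=u_0=x$.
> 2. For $i=0,\dots,t-1$:
>    - $g\leftarrow\nabla f(u_i)$;
>    - repeat $\ell$ times: $\mathcal T\leftarrow\mathcal T\cup\mathrm{Head}\big((g_{\mathcal T^c})^2\big)$;
>    - $x_{i+1}=u_i-\mu\, g_{\mathcal T}$ and $u_{i+1}=x_{i+1}+\tau_i(x_{i+1}-x_i)$.
> 3. Set $x\leftarrow x_t$.
> 4. In the first $E$ epochs only: $\mathcal T\leftarrow\mathrm{Vote}(x^2)$ and $x\leftarrow x_{\mathcal T}$.
>
> **Return** $\widehat x=x$.

> **Algorithm 2: $\mathrm{Vote}(w)$**
>
> Let $J=\lceil14c^{-1}\ln n\rceil$, and let $\pi$ be the uniform distribution on $[n]$.
>
> **For** $j=1,\dots,J$:
>
> 1. $T_j\leftarrow\mathrm{Head}(\pi)$.
> 2. If $\pi(T_j)\ge c/2$, *accept* $T_j$ and set $\omega_j=\mathbf 1_{T_j}$.
> 3. Otherwise set $\omega_j=c\,y_j$, where $y_j$ minimizes $\langle w,y\rangle$ over $y\in[0,1]^n$ subject to $\langle\pi,y\rangle\ge\frac12$.
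> 4. Multiply each $\pi_i$ by $1-\omega_{j,i}/2$ and renormalize.
>
> **Return** the coordinates that lie in an accepted set in at least $cJ/8$ rounds.

The distribution $\pi$ moves toward coordinates that earlier rounds neglected. If the oracle cannot cover much of $\pi$, then no allowed support can, and step 3 marks a cheap part of it for removal. That step is a fractional knapsack problem, solved by sorting.

An epoch uses $O(\sqrt\kappa)$ gradients and $O((\kappa+\log n)/c)$ oracle calls, with $O(n\log n)$ further operations per call.

## 4. Theoretical study

We first describe one epoch and deduce convergence. We then count measurements, and finally turn to lower bounds. Proofs not given here are in the Appendix.

### 4.1. Convergence

**Lemma 1** (Iteration invariant). *Suppose an epoch starts at $x_0$ with active set $\mathcal T_0$, and $f$ is $(\alpha,\beta)$-regular at level $\sigma(\mathcal T_0)+t\ell+2$. Let $z$ be supported in $\mathcal T_0\cup S_1\cup S_2$, with $S_1,S_2\in\mathcal F$. Then*
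$$f(x_t)-f(z)\le\frac{8\beta}{t^2}\|x_0-z\|^2\le\frac{\alpha}{128}\|x_0-z\|^2.$$

*Proof ideas involved:* After $\ell$ expansions, the gradient energy missed on any allowed support is at most $1/(c\ell)$ times the energy captured. This error accumulates only linearly in Nesterov's potential. See Appendix A.

**Lemma 2** (From heads to tails). *For every $w\in\mathbb R^n_+$, the set $U=\mathrm{Vote}(w)$ satisfies*
$$\sigma(U)\le8/c\qquad\text{and}\qquad w(U^c)\le8\,w(S^c)\quad\text{for all }S\in\mathcal F.$$

There is no additive error here. The factor $\ln n$, which an ordinary cover would have to pay, appears only in the number of calls.

**Theorem 1.** *Run Algorithm 1 with a head oracle of ratio $c$, and put $R=4400\,\kappa/c$. The following hold for every model signal $x^\star$.*

*(a) If $f$ is $(\alpha,\beta)$-regular at level $R$ and $E'=0$, then $\sigma(\operatorname{supp}\widehat x)\le8/c$ and*
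$$\|\widehat x-x^\star\|\le2^{-E}\|x^\star\|+16\sqrt R\,\eta/\alpha.$$

*(b) If moreover $f(x)=\frac12\|b-\Phi x\|^2$ with $b=\Phi x^\star+\varepsilon$, then*
$$\|\widehat x-x^\star\|\le2^{-E}\|x^\star\|+16\|\varepsilon\|/\sqrt\alpha.$$

*(c) If the oracle is proper, $E'=\lceil\log_4R\rceil$, and $f$ is $(\alpha,\beta)$-regular at level $E'R$, then $\sigma(\operatorname{supp}\widehat x)\le E'R$ and*
$$f(\widehat x)\le f(x^\star)+4^{-E}\beta\|x^\star\|^2.$$

*Proof.* Let $S^\star\in\mathcal F$ contain the support of $x^\star$. Since $t\le33\sqrt\kappa$ and $\ell\le133\sqrt\kappa/c$, we have $8/c+t\ell+2\le R$. By Lemma 2, each of the first $E+1$ epochs starts with $\sigma(\mathcal T_0)\le8/c$.

(a) In one epoch, let $D=\|x_0-x^\star\|$ and $h=x_t-x^\star$. By (2), $|\langle\nabla f(x^\star),h\rangle|\le\sqrt R\,\eta\|h\|$. Strong convexity and Lemma 1 give
$$\tfrac\alpha2\|h\|^2\le\tfrac{\alpha}{128}D^2+\sqrt R\,\eta\|h\|,\qquad\text{hence}\qquad\|h\|\le\frac D8+\frac{2\sqrt R\,\eta}{\alpha}.$$
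By Lemma 2, the vote removes a vector of norm at most $\sqrt8\,\|(x_t)_{(S^\star)^c}\|\le\sqrt8\,\|h\|$. The new error is therefore at most $4\|h\|\le D/2+8\sqrt R\,\eta/\alpha$. Unfolding this recursion proves (a).

(b) Now $f(x_t)-f(x^\star)=\frac12\|\Phi h\|^2-\langle\varepsilon,\Phi h\rangle$. Lemma 1 yields
$$\sqrt\alpha\,\|h\|\le\|\Phi h\|\le\sqrt\alpha\,D/8+2\|\varepsilon\|,$$
and we conclude as in (a).

(c) Let $T^\circ\in\mathcal H=\mathcal F$ attain $\eta$, and set $\bar f=f(x^\star)-\eta^2/(2\beta)$. A gradient step of size $1/\beta$ from $x^\star$, restricted to $T^\circ$, gives a point supported in $S^\star\cup T^\circ$ with value at most $\bar f$.

The last $E'$ epochs involve only levels up to $8/c+E't\ell+2\le E'R$. In each of them, let $z$ minimize $f$ over vectors supported in $\mathcal T_0\cup S^\star\cup T^\circ$. Then $f(z)\le\bar f$ and $\frac\alpha2\|x_0-z\|^2\le f(x_0)-f(z)$. Lemma 1 gives $f(x_t)\le\frac1{64}f(x_0)+\frac{63}{64}f(z)$, so
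$$f(x_t)-\bar f\le\tfrac1{64}\big(f(x_0)-\bar f\big). \tag{3}$$
Let $x$ be the point after the first $E$ epochs, and let $D=\|x-x^\star\|$. Smoothness and (a) give
$$f(x)-\bar f\le\beta D^2+(R+1)\frac{\eta^2}{2\beta}\le2\cdot4^{-E}\beta\|x^\star\|^2+\big(1024\kappa^2R+R+1\big)\frac{\eta^2}{2\beta}.$$
The last bracket is at most $R^3\le64^{E'}$. Applying (3) $E'$ times yields $f(\widehat x)-\bar f\le4^{-E}\beta\|x^\star\|^2+\eta^2/(2\beta)$, which is the claim. ∎

### 4.2. Number of measurements

A set in $\mathcal H_R$ may need order $R\log n$ members of $\mathcal H$ to cover it. One might therefore expect the logarithm to return in the sample size. The next two lemmas show that it does not.

**Lemma 3** (Counting). *Let $K=\max_{T\in\mathcal H}|T|$. Every $U\in\mathcal H_R$ has $|U|\le RK$, and*
$$|\mathcal H_R|\le\big(2^K|\mathcal H|\big)^{2R}.$$

This is only the square of the elementary bound for sets covered by $R$ members. Together with Lemma 2, it turns any head oracle into a tail oracle of factor $8$ whose output family has complexity $O(\mathsf d(\mathcal H)/c)$.

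**Lemma 4** (Ordinary RIP suffices). *Let $R\ge1$ and $N\ge R\ln(25\beta_0/\alpha_0)$. Suppose $\alpha_0\|h\|^2\le\|\Phi h\|^2\le\beta_0\|h\|^2$ for all $h$ supported in a union of $N$ members of $\mathcal H$. Then $\frac12\|b-\Phi x\|^2$ is $(\alpha_0/2,\,2\beta_0)$-regular at level $R$.*

**Theorem 2.** *(a) Let the rows of $\sqrt m\,\Phi\in\mathbb R^{m\times n}$ be independent $N(0,\Sigma)$ vectors, with $I\preceq\Sigma\preceq\kappa_\Sigma I$. There is an absolute constant $C$ such that, if*
$$m\ge C\,\kappa_\Sigma\,\mathsf d(\mathcal H)/c,$$
*then the following holds with probability at least $1-2e^{-m/256}$. For all model signals $x^\star$ and all $\varepsilon$, Algorithm 1 on least squares with $\alpha=\frac12$, $\beta=2\kappa_\Sigma$, $E'=0$ returns*
$$\|\widehat x-x^\star\|\le2^{-E}\|x^\star\|+23\|\varepsilon\|.$$

*(b) Let $\mathcal F$ be any model, and let $\Phi\in\mathbb R^{m\times n}$ be any matrix scaled so that $\|\Phi x\|\le\|x\|$ on model signals. If some decoder achieves error at most $C_0\|\varepsilon\|$ for all model signals and all $\varepsilon$, then*
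$$m\ge\frac{\mathsf d(\mathcal F)}{144\ln(1+4C_0)}.$$

For arbitrarily overlapping groups, part (a) gives a polynomial-time method that uses
$$O\big(\kappa_\Sigma\,k\,(B+\ln(eM/k))\big)\ \text{measurements}\quad\text{and}\quad O\big(\sqrt{\kappa_\Sigma}\log(1/\zeta)\big)\ \text{gradients}.$$
Without noise, it converges linearly to $x^\star$ from this fixed set of measurements.

### 4.3. Tail oracles

Let $n=Kq$, and split $[n]$ into $K$ buckets of size $q$. Let $S$ contain one independent uniform element of each bucket. Put $r=\lceil K/\ln q\rceil$ and
$$\mathcal F_S=\{S\}\cup\{T\subseteq[n]:|T|=r\},\qquad x^\star=\mathbf 1_S/\sqrt K.$$
The data are $b=\Phi x^\star+\varepsilon$, with independent noise $\varepsilon\sim N(0,\frac{\nu^2}mI)$.

**Theorem 3.** *Fix $\xi\in(0,\frac14]$. Let $q$ be sufficiently large in terms of $\xi$, and let $K\ge\ln q$. Then $\mathsf d(\mathcal F_S)\le5K$, and the models $\mathcal F_S$ have proper tail oracles of factor $1+q^{4\xi-1}$ with the following property.*

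*Let $m\le\xi^2\nu^2K\ln q$, and let $\Phi$ be any matrix independent of $(S,\varepsilon)$. Every randomized algorithm that receives $(\Phi,b)$ and makes at most $Q$ oracle calls satisfies*
$$\Pr\Big[\|\widehat x-x^\star\|\le\tfrac13\ \text{ and }\ \|\Phi_S\|_{\rm op}^2\le2\Big]\le(Qn+1)\,e^{-\xi K}.$$

Here $\Phi_S$ is the submatrix of columns in $S$. The condition on it holds with high probability for isotropic Gaussian $\Phi$ with $m\ge CK$.

For example, take $\nu=1/100$ and $K\gg\ln n$. Any proper head oracle of constant ratio then achieves error $1/3$ from $O(K)$ Gaussian measurements. With polynomially many tail calls, $\Omega(K\log(n/K))$ are required.

The accuracy in Theorem 3 cannot be raised much, since tail factor $1+\gamma$ with $\gamma$ a small multiple of $m/n$ is known to suffice for Gaussian matrices [7, 8].

### 4.4. Limits of the positive results

*The factor $1/c$ is necessary.* Returning the $r$ largest weights is a proper head oracle of ratio $c=1/\ln q$ for every $\mathcal F_S$. It carries no information about $S$. Theorem 3 with $Q=0$ thus shows that $\Omega(\mathsf d(\mathcal F_S)/c)$ Gaussian measurements are needed when this oracle is used as a black box.

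*Short explicit covers are out of reach.* Take $\Phi=I$ and $x^\star=\mathbf 1_{[n]}$, where some $k$ groups cover $[n]$. Every estimate with error below $1$ has full support. Unless P = NP, no polynomial-time method can always list $0.99\,k\ln n$ groups covering that support [9]. In particular, simply substituting the greedy $k$-group projection into the algorithm of [1] cannot give our guarantees.

*General dictionaries behave differently.* Call $\psi\in\mathbb R^n$ admissible if $2^{-i/k-1}\le\psi_i\le2^{-i/k}$ for all $i$, and let $\mathcal A_\psi=\{e_1,\dots,e_n,\psi\}$.

**Proposition 1.** *For every admissible $\psi$ and $k\le s\le n$, the $s$ largest entries of a vector carry at least $1/16$ of the energy of its projection onto any span of $s$ atoms of $\mathcal A_\psi$. If $m<n$, no algorithm that sees the dictionary only through these head oracles can recover every one-atom signal $\psi$ from $\Phi\psi$ to arbitrary accuracy.*

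## 5. Related work

Model-based recovery with exact projections, and the sufficiency of $O(K+\ln|\mathcal F|)$ measurements, are due to [2, 10]. Below we focus on approximation and acceleration.

*Related work on inexact projections.* Blumensath [11] allows additive projection errors. Kyrillidis and Cevher [12] use head-type approximations and incur an error proportional to the signal. The tail conditions in [7, 8] tighten as $n/m$ grows. The closest work is by Hegde, Indyk and Schmidt [3]. They prove recovery from a head and a tail oracle together, and show how repeated calls improve a head oracle. They also show that model-based IHT can fail with a tail oracle alone. Lemmas 2 and 3 make their tail oracle unnecessary, up to a factor $O(1/c)$ in model complexity. Theorem 3 extends their obstruction from one algorithm to all black-box algorithms.

*Related work on overlapping groups.* Jain, Rao and Dhillon [4] analyze IHT with the greedy projection, using order $\kappa^2k\log(1/\zeta)$ groups and $\kappa\log(1/\zeta)$ iterations. Structured greedy pursuit [13] also pays a logarithm in model size. Bah, Kurtz and Schaudt [14] obtain tail approximations by LP rounding when each coordinate lies in few groups. Fractional covers arise in the convex relaxations studied by Obozinski and Bach [15].

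A measurement bound of order $k(B+\log M)$ is stated for latent group norm minimization in [16], but it cannot hold for all overlaps and all model signals. For the groups $\{1,j\}$, $2\le j\le n$, that norm equals $\big(x_1^2+(\sum_{j\ge2}|x_j|)^2\big)^{1/2}$. At $x^\star=e_1$ it decreases along every direction with negative first entry. Minimizing it therefore fails almost surely for Gaussian $\Phi$ with any $m<n$.

*Related work on acceleration.* The rate proved in [1] does not improve on plain IHT in its dependence on $\kappa$. For plain sparsity, IHT needs a $\kappa^2$ relaxation of the support size [17, 18]. Modified thresholding reduces this to $\kappa$, with an iteration count linear in $\kappa$ [18, 19]. Lin and Xiao [20] obtain square-root dependence, up to logarithms, for an $\ell_1$ homotopy method. Lemma 1 is Nesterov's argument [6], in the form of [21], with one additional error term.

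*Related work on reweighting and counting.* Algorithm 2 adapts multiplicative weights as used in boosting and fractional covering [22, 23]. Inequality (4) below is the exponential-weight version of an inequality of Barvinok and Samorodnitsky [24]. What is new here is to stop at a fractional cover, and to show that recovery loses only a constant factor by doing so.

## 6. Overview and future directions

For families of supports, approximately maximizing captured energy is enough for robust recovery. With a proper constant-ratio oracle and isotropic Gaussian measurements, it gives the optimal order of sample size. Under restricted regularity, it also gives the accelerated rate. Black-box approximation of the discarded energy is not enough. The conjecture of [1] therefore holds for head approximations of support models, after a change in the algorithm, and fails for tail approximations.

We have not optimized constants or tested the method numerically, and it takes $\alpha$, $\beta$ and $c$ as inputs. Two questions remain open: whether the factor $\log R$ in Theorem 1(c) can be removed, and which dictionaries admit an analogue of Lemma 2.

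## Appendix A. Proof of Lemma 1

Let $D=\|x_0-z\|$ and $\Delta_i=f(x_i)-f(z)$. All vectors below are supported in the union of $S_1$, $S_2$ and the final active set, so regularity applies to them.

Fix an iteration $i$. Let $g=\nabla f(u_i)$, and let $\mathcal T$ be the active set after its $\ell$ expansions. For any $S\in\mathcal F$, each expansion added new energy at least $c\|g_{S\setminus\mathcal T}\|^2$. Hence $\|g_{\mathcal T}\|^2\ge c\ell\|g_{S\setminus\mathcal T}\|^2$. Since $x_0$ vanishes outside $\mathcal T$, we also have $\|z_{\mathcal T^c}\|\le D$. Using $c\ell\ge4t$,
$$|\langle g_{\mathcal T^c},z\rangle|\le\|g_{(S_1\cup S_2)\setminus\mathcal T}\|\,D\le\frac{D}{\sqrt{2t}}\|g_{\mathcal T}\|.$$

Define $v_i=a_iu_i-(a_i-1)x_i$ and $p_i=\mu a_ig_{\mathcal T}$. Then $v_0=x_0$, the vector $v_i$ is supported in $\mathcal T$, and
$$v_{i+1}=a_ix_{i+1}-(a_i-1)x_i=v_i-p_i.$$
Restricted smoothness and convexity give, respectively,
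$$f(x_{i+1})\le f(u_i)-\tfrac34\mu\|g_{\mathcal T}\|^2,\qquad a_if(u_i)\le(a_i-1)f(x_i)+f(z)+\langle g,v_i-z\rangle.$$
Put $a_{-1}=0$, so that $a_i^2-a_i=a_{i-1}^2$ for all $i\ge0$. Combining these bounds,
$$\begin{aligned}
\mu a_i^2\Delta_{i+1}-\mu a_{i-1}^2\Delta_i&\le\langle p_i,v_i-z\rangle-\tfrac34\|p_i\|^2+\tfrac{D}{\sqrt{2t}}\|p_i\|\\
&\le\langle p_i,v_i-z\rangle-\tfrac12\|p_i\|^2+\tfrac{D^2}{2t}\\
&=\tfrac12\|v_i-z\|^2-\tfrac12\|v_{i+1}-z\|^2+\tfrac{D^2}{2t}.
\end{aligned}$$
Summing over $i<t$ gives $\mu a_{t-1}^2\Delta_t\le D^2$. The lemma follows from $a_{t-1}\ge t/2$, $\mu=1/(2\beta)$ and $t^2\ge1024\kappa$. ∎

## Appendix B. Proof of Lemma 2

Give the set of each accepting round the weight $8/(cJ)$. This is a fractional cover of $U$ of total weight at most $8/c$.

Fix $S\in\mathcal F$. In a round that does not accept, $\pi(S)\le\pi(T_j)/c<\frac12$. So $\mathbf 1_{S^c}$ is feasible in step 3, and
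$$\langle w,y_j\rangle\le w(S^c).$$

In every round $\langle\pi,\omega_j\rangle\ge c/2$. Start the unnormalized weights at $1$. Their sum shrinks by a factor of at most $1-c/4$ per round. Since $2^{-s}\le1-s/2$ on $[0,1]$, every coordinate $i$ satisfies
$$2^{-\sum_j\omega_{j,i}}\le\prod_j(1-\omega_{j,i}/2)\le n\,e^{-cJ/4}.$$
As $\ln n\le cJ/14$ and $\frac14-\frac1{14}>\frac{\ln2}4$, this gives $\sum_j\omega_{j,i}\ge cJ/4$.

If $i\notin U$, the accepting rounds contribute less than $cJ/8$ to this sum. Hence $\sum_jy_{j,i}\ge J/8$, where the sum is over the other rounds. Multiplying by $w_i$ and summing over $i\notin U$,
$$\tfrac J8\,w(U^c)\le\sum_j\langle w,y_j\rangle\le J\,w(S^c).\qquad∎$$

## Appendix C. Proofs of Lemmas 3 and 4

Let $X_1,\dots,X_n$ be independent exponential variables of mean $1$. We claim that every nonempty family $\mathcal U$ of subsets of $[n]$ satisfies
$$\ln|\mathcal U|\le\mathbb E\max_{U\in\mathcal U}X(U). \tag{4}$$
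We use induction on $n$; the case $n=0$ is trivial. Split $\mathcal U$ into the sets that omit $n$ and those that contain it. If one part is empty, the induction hypothesis and $X_n\ge0$ suffice.

Otherwise, let the two parts have sizes $e^{s_0}$ and $e^{s_1}$. Condition on $X_n$. By Jensen's inequality and the induction hypothesis, the right side of (4) is at least $\mathbb E\max(s_0,s_1+X_n)$. This equals $s_1+1$ if $s_1\ge s_0$, and $s_0+e^{s_1-s_0}$ otherwise. In both cases it is at least $\ln(e^{s_0}+e^{s_1})$, which proves (4).

*Proof of Lemma 3.* The size bound is (2) with $w=\mathbf 1$. For the count, apply (4), (2) and Jensen's inequality, with $\mathbb E e^{X_i/2}=2$:
$$\ln|\mathcal H_R|\le R\,\mathbb E\max_{T\in\mathcal H}X(T)\le2R\ln\sum_{T\in\mathcal H}\mathbb Ee^{X(T)/2}\le2R\ln\big(2^K|\mathcal H|\big).\qquad∎$$

*Proof of Lemma 4.* Fix $U\in\mathcal H_R$ and a unit vector $h$ supported in $U$. By (2), some member of $\mathcal H$ carries at least a $1/R$ fraction of the energy of $h$. Remove those entries and repeat on the remainder, $N$ times in all.

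This writes $h=h'+h''$ with disjoint supports inside $U$. The part $h'$ is supported in a union of $N$ members, and
$$\|h''\|\le\rho:=e^{-N/(2R)}\le\tfrac15\sqrt{\alpha_0/\beta_0}.$$
Let $\Lambda=\|\Phi_U\|_{\rm op}$. Maximizing over $h$ gives $\Lambda\le\sqrt{\beta_0}+\rho\Lambda$, so $\Lambda\le\frac54\sqrt{\beta_0}\le\sqrt{2\beta_0}$. Consequently,
$$\|\Phi h\|\ge\sqrt{\alpha_0(1-\rho^2)}-\rho\Lambda\ge\Big(\sqrt{\tfrac{24}{25}}-\tfrac14\Big)\sqrt{\alpha_0}\ge\sqrt{\alpha_0/2}.\qquad∎$$

## Appendix D. Proof of Theorem 2

(a) We use the following bound [25]. For $s\le m$, the singular values of an $m\times s$ standard Gaussian matrix lie within $\sqrt s+\lambda$ of $\sqrt m$, except with probability $2e^{-\lambda^2/2}$.

Let $\kappa=4\kappa_\Sigma$, $R=4400\kappa/c$ and $m\ge512R\,\mathsf d(\mathcal H)$. By Lemma 3, $|\mathcal H_R|\le e^{m/256}$ and every $U\in\mathcal H_R$ has $|U|\le m/64$. Whiten the columns in $U$ and take $\lambda=\sqrt m/8$. Except with probability $2e^{-m/128}$,
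$$\tfrac9{16}\,h^\top\Sigma h\le\|\Phi h\|^2\le\tfrac{25}{16}\,h^\top\Sigma h\qquad\text{for all $h$ supported in }U.$$
A union bound over $\mathcal H_R$ gives $(\frac12,2\kappa_\Sigma)$-regularity at level $R$. Theorem 1(b) and $16\sqrt2<23$ finish the proof.

(b) Let $\mathcal N$ be a maximal set of unit model signals with pairwise distances greater than $\frac12$. Then $|\mathcal N|\ge2$. For $g\in\mathbb R^n$, let $\|g\|_{\mathcal F}=\max_{S\in\mathcal F}\|g_S\|$.

Choose a unit model signal $x$ with $\langle g,x\rangle=\|g\|_{\mathcal F}$, and $y\in\mathcal N$ with $\|x-y\|\le\frac12$. The difference is supported in two members of $\mathcal F$, so $\langle g,x-y\rangle\le\|g\|_{\mathcal F}/\sqrt2$. It follows that
$$\|g\|_{\mathcal F}^2\le12\max_{y\in\mathcal N}\langle g,y\rangle^2.$$
For standard Gaussian $g$ we have $\mathbb Ee^{\langle g,y\rangle^2/4}=\sqrt2$. Jensen's inequality then gives
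$$\mathbb E\|g\|_{\mathcal F}^2\le48\ln(\sqrt2\,|\mathcal N|)\le72\ln|\mathcal N|.$$

An exponential variable of mean $1$ is the average of two independent squared standard Gaussians. Hence $\mathbb E\max_{S\in\mathcal F}X(S)\le\mathbb E\|g\|^2_{\mathcal F}$. The left side is at least $\max_S|S|$, and at least $\ln|\mathcal F|$ by (4). Therefore
$$\mathsf d(\mathcal F)\le144\ln|\mathcal N|.$$

Finally, take distinct $y,y'\in\mathcal N$ and apply the decoder to $\frac12\Phi(y+y')$. Its guarantee forces $\|y-y'\|\le C_0\|\Phi(y-y')\|$. The points $\Phi y$ thus lie in the unit ball of $\mathbb R^m$ and are more than $1/(2C_0)$ apart. Comparing volumes gives $|\mathcal N|\le(1+4C_0)^m$. ∎

## Appendix E. Proof of Theorem 3

For large $q$ we have $r\le2K/\ln q\le K/2$, and
$$\mathsf d(\mathcal F_S)\le K+1+r\ln(eq\ln q)\le5K.$$
Put $\gamma=q^{4\xi-1}\le1$, and condition on $\Phi$. Let $P$ denote the probability to be bounded.

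*The oracle.* Given $w$, let $T_w$ index its $r$ largest entries, with ties broken by index. Return $T_w$ if $w(T_w^c)\le(1+\gamma)w(S^c)$, and return $S$ otherwise. One of these two sets is optimal in $\mathcal F_S$, so this is a valid proper tail oracle.

*Success requires a revealing set.* Call $L\subseteq[n]$ *revealing* if $|L\cap S|\ge\max(r,\gamma|L|/2)$. For $L_\lambda=\{i:w_i>\lambda\}$,
$$w(T_w^c)=\int_0^\infty(|L_\lambda|-r)_+\,d\lambda,\qquad w(S^c)=\int_0^\infty|L_\lambda\setminus S|\,d\lambda.$$
If the oracle returns $S$, some level set therefore satisfies $|L_\lambda|-r>(1+\gamma)|L_\lambda\setminus S|$. Equivalently, $|L_\lambda\cap S|>r+\gamma|L_\lambda\setminus S|$, so that set is revealing.

If $\|\widehat x-x^\star\|\le\frac13$, then $L=\{i:\widehat x_i>1/(2\sqrt K)\}$ differs from $S$ in at most $4K/9$ elements. It is also revealing.

Now simulate the algorithm for at most $Q$ calls, answering every query with $T_w$. Collect the nonempty level sets of its queries and the set $L$ of its output. These are at most $Qn+1$ sets, computed from $b$ and internal randomness alone. The simulation agrees with the real run until the oracle first returns $S$. So if the real run succeeds, one of the collected sets is revealing.

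Choose a collected set of size at least $r$ uniformly, and let $A$ be a uniform $r$-subset of it. If there is no such set, choose $A$ arbitrarily. Using $(s/r)^r\le\binom sr\le(es/r)^r$,
$$\Pr\big[A\subseteq S,\ \|\Phi_S\|^2_{\rm op}\le2\big]\ge\frac{P}{Qn+1}\Big(\frac\gamma{2e}\Big)^r. \tag{5}$$

*The data do not permit such a guess.* Fix a collection $I$ of $r$ buckets, and let $S_I$ be the part of $S$ in them. The modified data $b^0=b-\Phi x^\star_{S_I}$ are independent of $S_I$. Thus $p_0(S)=\Pr[A(b^0)=S_I\mid S]$ has mean at most $q^{-r}$.

Given $S$ with $\|\Phi_S\|^2_{\rm op}\le2$, the laws of $b$ and $b^0$ are Gaussian with the same covariance. Their squared standardized shift is
$$\delta^2=\frac m{\nu^2}\|\Phi x^\star_{S_I}\|^2\le\frac{2rm}{\nu^2K}\le2\xi^2r\ln q.$$
Under the law of $b^0$, the likelihood ratio has $L^{1/\xi}$ norm $\exp((1/\xi-1)\delta^2/2)\le q^{\xi r}$. By Hölder's inequality,
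$$\Pr[A(b)=S_I\mid S]\le q^{\xi r}\,p_0(S)^{1-\xi}.$$
Average over $S$ using Jensen's inequality, and sum over the $\binom Kr\le(e\ln q)^r$ choices of $I$. The left side of (5) is then at most $(e\ln q)^rq^{-(1-2\xi)r}$. Hence, for $q$ large in terms of $\xi$,
$$P\le(Qn+1)\big(2e^2q^{-2\xi}\ln q\big)^r\le(Qn+1)\,q^{-\xi r}\le(Qn+1)\,e^{-\xi K}.\qquad∎$$

## Appendix F. Proof of Proposition 1

Let $Z$ be the norm of the $s$ largest entries of a vector $z$. The claim is immediate for spans that use only coordinate atoms.

Any other span of $s$ atoms is the orthogonal sum of a coordinate subspace on some $I$ with $|I|<s$ and the line through $h=\psi_{I^c}/\|\psi_{I^c}\|$. List the nonzero entries of $h$ in index order. Moving $2k$ places along this list at least halves the entry. So $\|h\|_1$ is at most twice the sum of the first $2k$ entries, and $\|h\|_1\le2\sqrt{2k}$.

Entries of $z$ outside its $s$ largest have magnitude at most $Z/\sqrt k$. Thus $|\langle z,h\rangle|\le(1+2\sqrt2)Z$, and the projection has energy at most
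$$Z^2+(1+2\sqrt2)^2Z^2\le16Z^2.$$

These oracles do not depend on $\psi$. The admissible vectors form a set with nonempty interior, so when $m<n$, two distinct ones have the same image under $\Phi$. They produce identical data and identical oracle answers, and no algorithm can distinguish them. ∎
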